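\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{Th}{Theorem}[section]
\newtheorem{Lem}[Th]{Lemma}
\newtheorem{Prop}[Th]{Proposition}
\numberwithin{equation}{section}
\setlist[enumerate]{label=\textup{(\roman*)}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tx}{\tilde x}
\newcommand{\tL}{\tilde L}
\newcommand{\ts}{\tilde s}

\title{\textsc{A Short Solution of the Game of Marginal Utilities}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sonin, Gaitsgori, and Malinovsky recently solved the game in which $m$ players split fixed resources over $n$ projects and player $j$ receives
\[
F^j(x)=\sum_{i=1}^n\frac{a_ix_i^j}{b_i+\sum_{\ell=1}^m x_i^\ell}.
\]
Their theorem gives a unique equilibrium, its nested and monotone structure, formulas for the fully active case, and two algorithms. We give a shorter proof of the whole theorem. An exact formula for the difference of marginal utilities at two profiles yields a contraction, and with it existence, uniqueness, and linear convergence. All order properties follow from a comparison of the players' shares in the projects. The \textit{Block Pandora} algorithm is justified by averaging over players with a common cutoff. The proof also gives a larger range of step sizes for the projected algorithm, one that does not depend on the resources.
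\end{abstract}

\section{Introduction and Motivation}

How much theory does it take to describe the way competing investors spread their money over a common list of projects? Suppose that project $i$ has value $a_i>0$, that outsiders have already put $b_i>0$ into it, and that its value is shared in proportion to investment. Each of $m$ players divides a resource $r^j>0$ into nonnegative parts $x_1^j,\dots,x_n^j$ and collects
\begin{equation}\label{payoff}
F^j(x)=\sum_{i=1}^n\frac{a_ix_i^j}{b_i+\sum_{\ell=1}^m x_i^\ell}.
\end{equation}
Sonin, Gaitsgori, and Malinovsky \cite[Theorem~2.2]{SGM} showed that this game has exactly one Nash equilibrium, that its support is a staircase, and that two quite different algorithms compute it. We prove their theorem in full, using nothing deeper than the contraction principle.

\paragraph{Main results.}
The proof is simplified in three places.

The first is the analytic part. In \cite{SGM}, a monotonicity estimate is obtained by differentiating and integrating along segments, and a separate Lipschitz estimate by bounding norms of Jacobians. Existence comes from Rosen's theorem \cite{Rosen}, and hence from Kakutani's. We replace all of this by the algebraic identity \eqref{identity} and the Cauchy--Schwarz inequality. One contraction then gives existence, uniqueness, and convergence. For the same constants $\mu\le K$ as in \cite{SGM}, the admissible step sizes grow from $\nu<2\mu/K^2$ to $\nu<2/K$.

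The second is the order structure. In \cite{SGM}, the cutoffs are derived from an implicitly defined function of project quality, and monotonicity across projects needs a further piecewise analysis. We compare two projects directly, using that the shares in each add up to one. This shows in a few lines that $x_i^j/b_i$ is nonincreasing in both indices, which contains both conclusions.

The third is Block Pandora. In \cite{SGM}, aggregates are tracked over zones, layers, and blocks, and their continuity is carried through the recursion. We keep only the vector of loads, which does not change when players with a common cutoff are made identical. The function to be bisected is then read off from the equilibria of two smaller games. One inequality makes it continuous and increasing across all strict branches together.

\paragraph{Related literature and borrowed ideas.}
The theorem, both algorithms, and the constants $\mu$ and $K$ are due to \cite{SGM}. We also take from that paper the positive-part formula \eqref{shares}, the algebra of the fully active case, the affine dependence of a player's rate on her resource, and the idea of applying the monotonicity estimate when the resources of a group change by equal amounts. These ingredients are proved again here.

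Maljkovic, Nilsson, and Geroliminis \cite{MNG} had earlier studied uniqueness and computation for a class of lossy Tullock games containing \eqref{payoff}. Strong monotonicity of the closely related Kelly auction is recorded by Ba, Lin, Zhang, and Zhou \cite{BLZZ}. The infinitesimal form of \eqref{identity} is the known Jacobian formula for proportional shares; see \cite[Appendix~A]{SGM} or Gawronsky and Huang \cite[eq.~(41)]{GH}.

The general methods are classical. Existence through a projected contraction is the argument of Lions and Stampacchia \cite{LS}, and the use of cocoercivity to lengthen the step is standard; see Facchinei and Pang \cite[Chapter~12]{FP}. Reasoning with shares follows Cornes and Hartley \cite{CH}. Orda, Rom, and Shimkin \cite{ORS} found analogous monotonicity properties for routing on parallel links. Bergstrom and Varian \cite{BV} studied when equilibria are unaffected by redistribution among the players.

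Section~\ref{sec_model} states the theorem. Sections~\ref{sec_existence}, \ref{sec_local}, and \ref{sec_global} treat existence and uniqueness, the fully active case, and the order structure, and Section~\ref{sec_algorithms} treats the algorithms. Section~\ref{sec_examples} illustrates the step-size bound, and Section~\ref{sec_open} closes with an extension and a question. Two short calculations are placed in Appendix~\ref{app}.

\section{Model and Main Result}\label{sec_model}

We keep the notation of \cite{SGM}, with subscripts for projects and superscripts for players. The set of profiles is
\[
X:=\Bigl\{x\in\R_+^{mn}:\ \sum_i x_i^j=r^j\ \text{ for all }j\Bigr\}.
\]
A profile is a \emph{Nash equilibrium} if no player $j$ can raise \eqref{payoff} by changing only her own row $x^j$. Put $R:=\sum_jr^j$, $B:=\sum_ib_i$, and $q_i:=a_i/b_i$. The \emph{load} of project $i$ and the \emph{shares} of the players and of the baseline are
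\[
L_i:=b_i+\sum_{j=1}^m x_i^j,\qquad s_i^j:=\frac{x_i^j}{L_i},\qquad s_i^0:=\frac{b_i}{L_i},
\qquad\text{so that}\quad \sum_{j=0}^m s_i^j=1.
\]
The \emph{marginal utilities} are
\begin{equation}\label{marginal}
c_i^j(x):=\frac{\partial F^j}{\partial x_i^j}(x)=\frac{a_i}{L_i}\,(1-s_i^j)\in(0,q_i],
\end{equation}
and $\Phi(x)\in\R^{mn}$ is the vector with these coordinates. All norms are Euclidean.

Block Pandora works with games in which some investments are forbidden, so we allow this from the start. A \emph{table} $T=(T^1,\dots,T^m)$ gives each player a nonempty set of allowed projects. The \emph{restricted game} $M(T,r)$ has payoffs \eqref{payoff} and profile set
\[
X_T:=\{x\in X:\ x_i^j=0\text{ whenever }i\notin T^j\}.
\]
A profile in $X_T$ is \emph{strict} if $x_i^j>0$ whenever $i\in T^j$. The original game has the \emph{full table} $T^j=\{1,\dots,n\}$, and its strict profiles are called \emph{fully active}.

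\begin{Th}[Sonin, Gaitsgori, and Malinovsky]\label{main}
Number the projects and players so that $q_1\ge\dots\ge q_n$ and $r^1\ge\dots\ge r^m$. There is exactly one Nash equilibrium $x^*$, and the following statements hold.
\begin{enumerate}
\item \textup{(Equimarginal principle.)} A profile $x$ equals $x^*$ if and only if there are rates $c^j>0$ such that $c_i^j(x)\le c^j$ for all $i,j$, with equality whenever $x_i^j>0$.
\item \textup{(Nested cutoffs.)} There are $n\ge k^1\ge\dots\ge k^m\ge1$ such that $x_i^{j,*}>0$ exactly when $i\le k^j$.
\item \textup{(One-zone formula.)} If $x^*$ is fully active, then $C=\sum_jc^j$ is the only positive root of \eqref{basic}, an equation in which the resources appear only through $R$. The rates, allocations, and payoffs are then given by \eqref{onezone} and \eqref{payoffs}.
\item \textup{(Monotonicity.)} If $r^j\ge r^\ell$, then $c^j\le c^\ell$ and $x_i^{j,*}\ge x_i^{\ell,*}$ for all $i$. If $b_1\ge\dots\ge b_n$, then $x_1^{j,*}\ge\dots\ge x_n^{j,*}$ for all $j$.
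\item \textup{(Algorithms.)} For an explicit range of step sizes, the projected marginal-utility iteration converges linearly to $x^*$ from every profile. Block Pandora reconstructs $x^*$ from its cutoffs and certifies the result.
\end{enumerate}
\end{Th}

Proposition~\ref{prop_contraction} gives existence, uniqueness, and (i). Proposition~\ref{prop_onezone} gives (iii), and Proposition~\ref{prop_order} gives (ii) and (iv). Propositions~\ref{prop_projected} and \ref{prop_pandora} are the precise form of (v). Together they contain Propositions 3.2, 4.2, 5.1, 5.3, 6.2, and 6.4 of \cite{SGM}, which make up the formal version of the theorem there.

\section{Existence, Uniqueness, and Equimarginality by Contraction}\label{sec_existence}

We begin by comparing the marginal utilities at two points $x,\tx\in\R_+^{mn}$. Tildes mark the loads and shares of $\tx$, and $\Delta_i:=L_i-\tL_i$. By \eqref{marginal},
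\[
\frac{L_i\tL_i}{a_i}\bigl(c_i^j(\tx)-c_i^j(x)\bigr)=\Delta_i+\tL_is_i^j-L_i\ts_i^j .
\]
Since $\tL_is_i^j=x_i^j-\Delta_is_i^j$ and $L_i\ts_i^j=\tx_i^j+\Delta_i\ts_i^j$, we obtain the \textbf{difference identity}
\begin{equation}\label{identity}
c_i^j(\tx)-c_i^j(x)=\frac{a_i}{L_i\tL_i}\Bigl(x_i^j-\tx_i^j+(1-s_i^j-\ts_i^j)\,\Delta_i\Bigr).
\end{equation}
The Cauchy--Schwarz inequality turns it into the next lemma; see Appendix~\ref{app_estimate}.

\begin{Lem}[Basic estimate]\label{lem_estimate}
Let
\[
\mu:=\min_i\frac{a_ib_i}{(b_i+R)^3},\qquad K:=(m+1)\max_i\frac{a_i}{b_i^2},
\qquad\text{so that}\quad 0<\mu\le K.
\]
Suppose that $x,\tx\in\R_+^{mn}$ each have coordinate sum at most $R$. Then $d:=x-\tx$ and $e:=\Phi(\tx)-\Phi(x)$ satisfy
\[
d\cdot e\ \ge\ \max\bigl\{\mu\|d\|^2,\ \|e\|^2/K\bigr\}.
\]
\end{Lem}

Let $\Pi$ be the Euclidean projection onto the compact convex set $X_T$. Recall that $\Pi$ does not increase distances, and that a point $x\in X_T$ satisfies $\Pi(x+v)=x$ exactly when it maximizes $\tx\mapsto v\cdot\tx$ over $X_T$. For $\nu>0$ and $x\in X_T$, define
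\[
P_\nu(x):=\Pi\bigl(x+\nu\Phi(x)\bigr).
\]

\begin{Prop}[Equilibrium as a fixed point]\label{prop_contraction}
Fix a table $T$ and positive resources $r$. A profile $x\in X_T$ is an equilibrium of $M(T,r)$ if and only if
\begin{equation}\label{equimarginal}
c_i^j(x)=c^j:=\max_{h\in T^j}c_h^j(x)\qquad\text{whenever }x_i^j>0,
\end{equation}
and also if and only if $P_\nu(x)=x$. For $0<\nu<2/K$, the map $P_\nu$ is a contraction with factor
\[
\theta_\nu:=\sqrt{1-\mu\nu(2-\nu K)}<1.
\]
In particular, $M(T,r)$ has exactly one equilibrium.
\end{Prop}

\begin{proof}
For $u>0$ the function $t\mapsto t/(u+t)$ is concave on $\R_+$, so $F^j$ is concave in $x^j$. Hence $x^j$ is a best response exactly when it maximizes the linear function $\tx^j\mapsto\sum_ic_i^j(x)\tx_i^j$ over the simplex of player $j$. This happens exactly when $x^j$ is supported on the largest allowed coefficients, which is \eqref{equimarginal}. Since $X_T$ is the product of these simplices, the same conditions say that $x$ maximizes $\tx\mapsto\Phi(x)\cdot\tx$ over $X_T$, that is, $P_\nu(x)=x$.

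For $x,\tx\in X_T$ and $0<\nu<2/K$, Lemma~\ref{lem_estimate} gives
\[
\|P_\nu(x)-P_\nu(\tx)\|^2\le\|d-\nu e\|^2\le\|d\|^2-\nu(2-\nu K)\,d\cdot e\le\theta_\nu^2\|d\|^2 .
\]
By Banach's theorem, a contraction of a nonempty closed subset of $\R^{mn}$ into itself has exactly one fixed point.
\end{proof}

We call the numbers $c^j$ in \eqref{equimarginal} the \emph{rates} of the equilibrium.

\section{Local Structure: Loads and the Fully Active Regime}\label{sec_local}

A strict equilibrium can be rebuilt from its loads, so we take the loads as the unknowns. Given $(T,r)$ and any $L\in(0,\infty)^n$, define
\begin{equation}\label{rebuild}
x_i^j:=\begin{cases}L_i-c^jL_i^2/a_i,& i\in T^j,\\ 0,& i\notin T^j,\end{cases}
\qquad\text{where}\quad
c^j:=\frac{\sum_{i\in T^j}L_i-r^j}{\sum_{i\in T^j}L_i^2/a_i}.
\end{equation}
This choice of $c^j$ is equivalent to the budget equation $\sum_ix_i^j=r^j$. We call $L$ a \emph{solution} of $(T,r)$ if
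\begin{equation}\label{consistent}
b_i+\sum_jx_i^j=L_i\qquad\text{for all }i.
\end{equation}
Negative entries $x_i^j$ are permitted here. A solution is \emph{strict} if $x_i^j>0$ whenever $i\in T^j$.

\begin{Lem}[Loads and averaging]\label{lem_loads}\leavevmode
\begin{enumerate}
\item $L$ is a strict solution of $(T,r)$ if and only if the equilibrium of $M(T,r)$ is strict and has loads $L$. In that case \eqref{rebuild} gives the equilibrium and its rates.
\item Let $Y$ be a group of players with the same allowed set, and let $\bar r$ be obtained from $r$ by dividing their total resource equally among them. Then $(T,r)$ and $(T,\bar r)$ have the same solutions, with the same values of $\sum_{j\in Y}c^j$. A solution that is strict for $r$ is strict for $\bar r$.
\end{enumerate}
\end{Lem}

\begin{proof}
For a profile with loads $L$, the equation $x_i^j=L_i-c^jL_i^2/a_i$ is a rearrangement of $c_i^j(x)=c^j$. Thus (i) restates \eqref{equimarginal}. For fixed $L$, the pair $(c^j,x^j)$ in \eqref{rebuild} is an affine function of $r^j$, and it is the same function for all $j\in Y$. Passing to $\bar r$ therefore replaces these pairs by their average. Averaging preserves sums over $Y$ and positivity, which proves (ii).
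\end{proof}

For the full table, write $C=\sum_jc^j$. Then \eqref{consistent} reads
\begin{equation}\label{quadratic}
CL_i^2/a_i=(m-1)L_i+b_i\qquad\text{for all }i.
\end{equation}
Since $L_i>0$, this holds exactly when $C>0$ and
\[
L_i=G_i(C):=\frac{(m-1)a_i}{2C}+\sqrt{\Bigl(\frac{(m-1)a_i}{2C}\Bigr)^2+\frac{a_ib_i}{C}}\qquad\text{for all }i.
\]
The formula shows that $G_i$ decreases strictly and continuously from $\infty$ to $0$. Hence the equation
\begin{equation}\label{basic}
\sum_{i=1}^nG_i(C)=R+B
\end{equation}
has exactly one positive root.

\begin{Prop}[One-zone formulas]\label{prop_onezone}
Let $C$ be the root of \eqref{basic}. Put $D:=(m-1)R+mB$ and $\beta^j:=(R+B-r^j)/D$, so that $\beta^j>0$ and $\sum_j\beta^j=1$. The full table has exactly one solution, and for it
\begin{equation}\label{onezone}
L_i=G_i(C),\qquad c^j=\beta^jC,\qquad x_i^j=L_i-\beta^j\bigl((m-1)L_i+b_i\bigr).
\end{equation}
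The equilibrium is fully active if and only if all these $x_i^j$ are positive. It is then given by \eqref{onezone}, and its payoffs are
\begin{equation}\label{payoffs}
\frac{a_ix_i^j}{L_i}=a_i-c^jL_i,\qquad F^j=\sum_ia_i-c^j(R+B),\qquad \sum_jF^j=m\sum_ia_i-C(R+B).
\end{equation}
\end{Prop}

\begin{proof}
Summing \eqref{consistent} shows that any solution has $\sum_iL_i=R+B$. By the discussion above, its rates add up to the root $C$, and $L_i=G_i(C)$. Conversely, let $L_i=G_i(C)$. Then $\sum_iL_i=R+B$, and summing \eqref{quadratic} gives $\sum_iL_i^2/a_i=D/C$. Thus \eqref{rebuild} becomes \eqref{onezone}. These rates add up to $C$, so $L$ is a solution. Lemma~\ref{lem_loads}(i) gives the statement about the equilibrium. The first payoff formula follows from \eqref{rebuild}, and the others by summation.
\end{proof}

If all players have the same allowed set $Z$, then \eqref{consistent} forces $L_i=b_i$ outside $Z$, and the proposition applies to the projects in $Z$.

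\section{Global Structure: Comparison of Shares}\label{sec_global}

Parts (ii) and (iv) of Theorem~\ref{main} come from a single statement. It is the only step that uses the orderings $q_1\ge\dots\ge q_n$ and $r^1\ge\dots\ge r^m$.

\begin{Prop}[Order structure]\label{prop_order}
Let $x$ be the equilibrium of the original game. For each $j$, the ratio $x_i^j/b_i$ is nonincreasing in $i$. If $r^j\ge r^\ell$, then $c^j\le c^\ell$ and $x_i^j\ge x_i^\ell$ for all $i$. Consequently, parts \textup{(ii)} and \textup{(iv)} of Theorem~\ref{main} hold.
\end{Prop}

\begin{proof}
Put $p_i:=a_i/L_i$. By \eqref{marginal} and \eqref{equimarginal}, we have $p_i(1-s_i^j)\le c^j$, with equality if $s_i^j>0$. Therefore
\begin{equation}\label{shares}
s_i^j=\max\Bigl\{1-\frac{c^j}{p_i},\,0\Bigr\}\quad(j\ge1),\qquad s_i^0=\frac{p_i}{q_i}.
\end{equation}

Let $i<h$. If $p_i<p_h$, then \eqref{shares} gives $s_i^j\le s_h^j$ for all $j\ge1$ and $s_i^0<s_h^0$. This is impossible, because the shares in each project sum to one. So $p_i\ge p_h$. Hence $s_i^j\ge s_h^j$ for all $j\ge1$, which leaves $s_i^0\le s_h^0$. It follows that
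\[
\frac{x_i^j}{b_i}=\frac{s_i^j}{s_i^0}\ge\frac{s_h^j}{s_h^0}=\frac{x_h^j}{b_h}.
\]

If $c^j>c^\ell$, then \eqref{shares} gives $x_i^j\le x_i^\ell$ for all $i$, strictly wherever $x_i^j>0$, and so $r^j<r^\ell$. Thus $r^j\ge r^\ell$ forces $c^j\le c^\ell$, and then $x_i^j\ge x_i^\ell$ by \eqref{shares}.

By the first assertion, the support of $x^j$ is a nonempty initial segment, and $x_i^j$ is nonincreasing in $i$ whenever $b_i$ is. By the second, these segments are nested.
\end{proof}

\section{Algorithms}\label{sec_algorithms}

\subsection{The Projected Marginal-Utility Algorithm}

The first algorithm of \cite{SGM} is the iteration $x^{(t+1)}=P_\nu(x^{(t)})$ for the full table. Its analysis is already contained in Section~\ref{sec_existence}.

\begin{Prop}[Linear convergence]\label{prop_projected}
If $0<\nu<2/K$, then for every $x^{(0)}\in X$,
\[
\|x^{(t)}-x^*\|\le\theta_\nu^{\,t}\,\|x^{(0)}-x^*\|,\qquad t\ge0.
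\]
This range includes $0<\nu<2\mu/K^2$, and $\theta_\nu\le\sqrt{1-2\nu\mu+\nu^2K^2}$. These are the range and the contraction factor of \cite[Proposition~6.2]{SGM}.
\end{Prop}

\begin{proof}
The bound follows from Proposition~\ref{prop_contraction}, and both comparisons follow from $\mu\le K$.
\end{proof}

\subsection{The Block Pandora Algorithm}

The second algorithm takes cutoffs $\kappa=(k^1,\dots,k^m)$ with $n\ge k^1\ge\dots\ge k^m\ge1$, together with positive resources $r$, which need not be ordered. We identify $\kappa$ with the table $T^j=\{1,\dots,k^j\}$. The distinct cutoffs divide the projects $1,\dots,k^1$ into consecutive \emph{zones}.

If there is one zone, the algorithm returns the solution from Proposition~\ref{prop_onezone}. Otherwise, let $Y:=\{j:k^j=k^1\}$, let $\rho:=\sum_{j\in Y}r^j$, and let $z$ be the largest cutoff below $k^1$. A \emph{trial value} $y\in(0,\rho)$ for the investment in the last zone defines two problems.
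\begin{itemize}
\item The \emph{left problem} has cutoffs $\min\{k^j,z\}$, and thus one zone fewer. Each member of $Y$ has resource $(\rho-y)/|Y|$, and the other players keep their resources.
\item The \emph{right problem} involves only the players in $Y$. Each has resource $y/|Y|$ and allowed set $\{z+1,\dots,k^1\}$.
\end{itemize}
The algorithm solves the left problem recursively and the right one by Proposition~\ref{prop_onezone}. Let $\Gamma_L(y)$ and $\Gamma_R(y)$ be the resulting values of $\sum_{j\in Y}c^j$. Bisection is used to solve the \emph{gluing equation}
\[
H(y):=\Gamma_L(y)-\Gamma_R(y)=0.
\]
At the root, the algorithm forms $L$ from the left loads for $i\le z$ and the right loads for $i>z$. It returns $L$ and the allocations \eqref{rebuild} for $(\kappa,r)$. As in \cite{SGM}, roots are treated as exact.

We call $y$ \emph{strict} if both problems have strict solutions. These are unique by Lemma~\ref{lem_loads}(i), and $H(y)$ then refers to them. A \emph{strict branch} is an interval of strict values. A \emph{bracket} is a closed strict branch at whose ends $H$ has opposite signs.

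The description in \cite{SGM} specifies only the totals $\rho-y$ and $y$. Dividing them equally loses nothing: by Lemma~\ref{lem_loads}(ii), every division gives the same loads and the same $H$, and the equal division is strict whenever some division is.

We need one fact about changing resources. It follows from Lemma~\ref{lem_estimate} and is proved in Appendix~\ref{app_resource}.

\begin{Lem}[Dependence on a common resource]\label{lem_resource}
Fix a table and a nonempty group $Y$ of players. Give each member of $Y$ the resource $u>0$, and hold the other resources fixed. Then the equilibrium is continuous in $u$, and the sum $\Gamma(u)$ of its rates over $Y$ is continuous and strictly decreasing.
\end{Lem}

\begin{Prop}[Correctness of Block Pandora]\label{prop_pandora}
Fix $\kappa$ and $r$.
\begin{enumerate}
\item With two or more zones, the strict values form an open set on which $H$ is continuous and strictly increasing. Hence there is at most one strict root, such a root lies in a bracket, and bisection converges to it from every bracket.
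\item A strict output of the algorithm is the unique equilibrium of $M(\kappa,r)$. Conversely, if that equilibrium is strict, then the algorithm can be run with a bracket in every bisection, and each such run returns the equilibrium. With two or more zones, the root found is the equilibrium investment in the last zone.
\item A strict equilibrium of $M(\kappa,r)$ is the equilibrium of the original game if and only if $a_i/L_i\le c^j$ for all $j$ and all $i>k^j$.
\end{enumerate}
\end{Prop}

\begin{proof}
(i) The left and right games have unique equilibria for every $y\in(0,\rho)$, strict or not. By Lemma~\ref{lem_resource}, these are continuous in $y$. The sum of rates over $Y$ is continuous in both games, strictly increasing in $y$ on the left, and strictly decreasing on the right. By Lemma~\ref{lem_loads}(i), the value $y$ is strict exactly when both equilibria are strict, which is an open condition, and $H(y)$ is then the difference of the two sums.

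(ii) We use induction on the number of zones, proving also that every output $L$ is a solution of $(\kappa,r)$. For one zone, apply Proposition~\ref{prop_onezone}. For more zones, let $\bar r$ be $r$ averaged over $Y$.

Within each of the two problems the members of $Y$ are identical, so they have a common rate. The equation $H(y)=0$ says that the two common rates agree. In that case the left and right allocations, placed side by side, have the form \eqref{rebuild}, have row sums $\bar r^j$, and satisfy \eqref{consistent}. So the output solves $(\kappa,\bar r)$. By Lemma~\ref{lem_loads}, it solves $(\kappa,r)$, and it gives the equilibrium if it is strict.

Conversely, suppose that the equilibrium is strict. Let $L$ be its loads and $y^*\in(0,\rho)$ its total investment in the last zone. By Lemma~\ref{lem_loads}, $L$ is a strict solution of $(\kappa,\bar r)$. Cutting the corresponding allocations after project $z$ gives strict solutions of the left and right problems at $y^*$, with the same rates on $Y$. Thus $y^*$ is a strict root, and by (i) it lies in a bracket. At each strict trial value the recursive call returns the strict left solution, by the induction hypothesis. Bisection from any bracket therefore finds $y^*$, and the output is $L$.

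(iii) Player $j$ has marginal utility $c^j$ on the projects $i\le k^j$, and $a_i/L_i$ on the others. The stated inequalities are therefore condition \eqref{equimarginal} for the full table.
\end{proof}

By Proposition~\ref{prop_order}, $x^*$ is a strict equilibrium of $M(\kappa,r)$ for one of the finitely many cutoff vectors $\kappa$. For that vector, part (ii) reconstructs $x^*$ and part (iii) certifies it. This completes the proof of Theorem~\ref{main}.

\section{Examples}\label{sec_examples}

The two examples below concern the step size and are not used in the proof.

\paragraph{A three-zone game.}
Take $a=(10,9,8,3,2)$, $b=(1,1,1,1,1)$, and $r=(15,14,3,1)$, as in \cite[Section~7]{SGM}. Then $K=50$ and $\mu=2/34^3$. The earlier guarantee requires $\nu<2\mu/K^2\approx4.1\cdot10^{-8}$, whereas Proposition~\ref{prop_projected} allows every positive $\nu<0.04$.

\paragraph{The constant $2$ cannot be increased.}
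Take two projects with $a_i=b_i=1$, and let $r^j=2u$ for all $j$, so that $K=m+1$. If every player invests $v$ in a project, each has marginal utility $g(v)=(1+(m-1)v)/(1+mv)^2$ there. For small $\eps$, the map $P_\nu$ sends the profile with all rows $(u+\eps,u-\eps)$ to the profile of the same form with parameter
\[
\eps+\tfrac{\nu}{2}\bigl(g(u+\eps)-g(u-\eps)\bigr)=\bigl(1+\nu g'(u)\bigr)\eps+o(\eps).
\]
Since $g'(0)=-K$, the map is not a contraction when $\nu>2/K$ and $u$ is small enough.

\section{Extensions and Open Problems}\label{sec_open}

\paragraph{Participation constraints.}
Proposition~\ref{prop_contraction} holds for every table, nested or not. Uniqueness and linear convergence therefore extend, with the same constants, to the constrained model proposed in \cite[Section~8]{SGM}.

\paragraph{Finding brackets.}
Proposition~\ref{prop_pandora} shows that brackets exist for the correct cutoffs. Like \cite{SGM}, it gives no bound on the work needed to find them. It would be useful to have explicit brackets in terms of $a$, $b$, and $r$.

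\appendix
\section{Auxiliary Proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem_estimate}}\label{app_estimate}

\begin{proof}
The quantities $d\cdot e$, $\|d\|^2$, and $\|e\|^2$ are sums over projects, so it suffices to treat one project. We drop its index and regard $d,e,s,\ts$ as vectors indexed by $j=1,\dots,m$. Note that $\Delta=\sum_jd^j$. Put
\[
w:=\frac{a}{L\tL},\qquad \sigma:=\frac{b}{\max\{L,\tL\}},\qquad Q:=\|d\|^2+\Delta^2 .
\]
The vectors $s$ and $\ts$ are nonnegative, and each has coordinate sum at most $1-\sigma$. Hence $\|s+\ts\|\le2(1-\sigma)$ and $|1-s^j-\ts^j|\le1$. By \eqref{identity}, the Cauchy--Schwarz inequality, and $2|\Delta|\,\|d\|\le Q$,
\[
d\cdot e=w\bigl(Q-\Delta\,(s+\ts)\cdot d\bigr)\ge w\sigma Q,
\qquad
\|e\|^2\le w^2\bigl(\|d\|+\sqrt m\,|\Delta|\bigr)^2\le(m+1)w^2Q .
\]
Both loads lie in $[b,b+R]$, so $w\sigma\ge\mu$ and $(m+1)w\le(m+1)a\sigma/b^2\le K\sigma$. Therefore $d\cdot e\ge\mu\|d\|^2$ and $\|e\|^2\le Kw\sigma Q\le K\,d\cdot e$.
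\end{proof}

\subsection{Proof of Lemma~\ref{lem_resource}}\label{app_resource}

\begin{proof}
Fix $U>0$, and define $\mu$ using the total resource at $u=U$. Let $x$ and $\tx$ be the equilibria for $0<u<\tilde u\le U$, with resource vectors $r$ and $\tilde r$. By \eqref{equimarginal}, we have $\Phi(x)\cdot x=\sum_jc^jr^j$ and $\Phi(x)\cdot\tx\le\sum_jc^j\tilde r^j$. Hence
\[
\Phi(x)\cdot(\tx-x)\le(\tilde u-u)\,\Gamma(u).
\]
Add the same inequality with the two equilibria exchanged. Since $x\ne\tx$, Lemma~\ref{lem_estimate} and \eqref{marginal} give
\[
0<\mu\|x-\tx\|^2\le(\tilde u-u)\bigl(\Gamma(u)-\Gamma(\tilde u)\bigr)\le(\tilde u-u)\,|Y|\max_iq_i .
\]
So $\Gamma$ is strictly decreasing and the equilibrium is continuous in $u$. The rates $c^j=\max_{i\in T^j}c_i^j(x)$ are then continuous as well.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BLZZ} Ba, W., Lin, T., Zhang, J., and Zhou, Z. (2021). Doubly optimal no-regret online learning in strongly monotone games with bandit feedback. arXiv:2112.02856.

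\bibitem{BV} Bergstrom, T. C. and Varian, H. R. (1985). When are Nash equilibria independent of the distribution of agents' characteristics? \textit{Review of Economic Studies} \textbf{52}, 715--718.

\bibitem{CH} Cornes, R. and Hartley, R. (2005). Asymmetric contests with general technologies. \textit{Economic Theory} \textbf{26}, 923--946.

\bibitem{FP} Facchinei, F. and Pang, J.-S. (2003). \textit{Finite-Dimensional Variational Inequalities and Complementarity Problems}. Springer, New York.

\bibitem{GH} Gawronsky, M. and Huang, C.-S. (2026). Information games: strategic repositioning in language-model representations. arXiv:2609.37820.

\bibitem{LS} Lions, J.-L. and Stampacchia, G. (1967). Variational inequalities. \textit{Communications on Pure and Applied Mathematics} \textbf{20}, 493--519.

\bibitem{MNG} Maljkovic, M., Nilsson, G., and Geroliminis, N. (2025). Resource-splitting games with Tullock-based lossy contests. arXiv:2507.13853.

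\bibitem{ORS} Orda, A., Rom, R., and Shimkin, N. (1993). Competitive routing in multiuser communication networks. \textit{IEEE/ACM Transactions on Networking} \textbf{1}, 510--521.

\bibitem{Rosen} Rosen, J. B. (1965). Existence and uniqueness of equilibrium points for concave $n$-person games. \textit{Econometrica} \textbf{33}, 520--534.

\bibitem{SGM} Sonin, I. M., Gaitsgori, G., and Malinovsky, Y. (2026). The game of marginal utilities. arXiv:2608.10373.

\end{thebibliography}

\end{document}
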